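# Clustering consistency with Dirichlet process mixtures without separation: a heavy-tail criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prior on the concentration parameter is known to make a Dirichlet process mixture consistent for the number of clusters when the components are non-overlapping translates of a density with bounded support. We show that neither bounded support nor separation is needed, and identify the property that is. Consider a parametric kernel and a finite mixture satisfying continuity, identifiability and local regularity conditions, with a prior on the concentration parameter that behaves polynomially at the origin. Then consistency holds if and only if the log-likelihood ratio of a kernel drawn from the base measure, against the true mixture, is heavy-tailed. This condition also gives consistency of the empirical Bayes posterior, and is necessary for it when there are at least two components.

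For base measures with continuous positive densities, the criterion yields consistency at every finite mixture, however much the components overlap, in several standard models. Mixtures of normal linear regressions, with continuously distributed covariates of finite variance, are consistent exactly when the covariates have heavier tails than every Gaussian. Mixtures of Poisson regressions are consistent with Gaussian covariates. Student kernels with unknown degrees of freedom recover the number of components of every finite Gaussian mixture, whereas Gaussian kernels do not. For grouped data with heavy-tailed group sizes we also prove consistency with nonparametric components, provided the true components are drawn from the base measure.

**Key words:** Bayesian nonparametrics; Consistency; Empirical Bayes; Mixture of regressions; Number of clusters; Sparse mixture detection.

## 1 Introduction

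The Dirichlet process (Ferguson, 1973) is the most widely used prior on probability measures. It is specified by a concentration parameter $\alpha>0$ and a base measure $Q_0$. Mixing a kernel against it gives the Dirichlet process mixture (Lo, 1984), whose behaviour as a density estimator is well understood (Ghosal & van der Vaart, 2017).

The model also clusters the observations, through the ties among their latent parameters. When the data come from a mixture of $t$ kernels, one would like the posterior of the number of clusters $K_n$ to concentrate at $t$. Miller & Harrison (2013, 2014) proved that this fails for fixed $\alpha$, and Alamichel et al. (2024) extended the conclusion to other priors. For smooth location kernels and a sufficiently large fixed $\alpha$, Ascolani (2026) showed that $K_n$ has order $\log n$ a posteriori. Positive results have been obtained by letting the prior depend on the sample size (Ohn & Lin, 2023; Zeng et al., 2023).

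In applications $\alpha$ is usually learned, either through a prior (Escobar & West, 1995) or by maximizing the marginal likelihood (Liu, 1996). Ascolani et al. (2023) discovered that a prior on $\alpha$ can restore consistency. Their general theorem concerns univariate location kernels with bounded support. It requires the true components to have disjoint supports and the prior to have a sufficiently light right tail. They left open the cases of overlapping components, other kernels and empirical Bayes.

We address these three questions with a single criterion. Draw $\theta$ from $Q_0$, draw an observation from the kernel $k(\cdot\mid\theta)$, and compute its log-likelihood ratio against the true density. Under the regularity conditions of Section 3, consistency holds exactly when the upper tail of this log-likelihood ratio decays more slowly than every exponential. No condition on the right tail of the prior is needed. In the setting of Ascolani et al. (2023) the log-likelihood ratio is infinite with positive probability, which is the extreme case of a heavy tail.

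The criterion is also met by smooth, everywhere positive kernels. In Section 3.2 we verify it for mixtures of regressions, for grouped data, and for Student kernels fitted to Gaussian mixtures. To our knowledge these are the first consistency results for $K_n$, under a fixed prior on $\alpha$, that allow smooth and overlapping components. The results are asymptotic, and we show that under our regularity conditions the convergence is never faster than $1/\log n$. Section 5 discusses this and other limitations.

## 2 Dirichlet process mixtures and the number of clusters

Let $\mathbb X$ be a Polish space and $\Theta\subset\mathbb R^d$ a Borel set. Let $k(x\mid\theta)$ be a jointly measurable family of densities with respect to a $\sigma$-finite measure, and write $R_\theta$ for the corresponding distributions. The model is

$$
X_i\mid\theta_i\overset{\rm ind}{\sim}R_{\theta_i},\qquad \theta_i\mid G\overset{\rm iid}{\sim}G,\qquad G\mid\alpha\sim{\rm DP}(\alpha,Q_0),\qquad\alpha\sim\pi, \tag{1}
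$$

with $Q_0$ non-atomic. We write ${\rm pr}$ for probabilities under (1), $K_n$ for the number of distinct values among $\theta_1,\dots,\theta_n$, and $P_G=\int R_\theta\,G({\rm d}\theta)$.

Let $\tau_s(n)$ be the set of partitions of $\{1,\dots,n\}$ into $s$ blocks. A partition $A\in\tau_s(n)$ with block sizes $a_1,\dots,a_s$ has prior probability (Antoniak, 1974)

$$
{\rm pr}(A\mid\alpha)=\alpha^{s-1}b_n(\alpha)\frac{\prod_j(a_j-1)!}{(n-1)!},\qquad b_n(\alpha)=\prod_{i=1}^{n-1}\Big(1+\frac\alpha i\Big)^{-1}. \tag{2}
$$

The observations are assumed to come from a finite mixture with distinct components and positive weights,

$$
X_i\overset{\rm iid}{\sim}P=\sum_{j=1}^tp_jR_{\theta_j^*}, \tag{3}
$$

whose density is denoted by $f$. Define

$$
W_s=\sum_{A\in\tau_s(n)}\frac{\prod_j(a_j-1)!}{(n-1)!}\prod_{j=1}^s\int\prod_{i\in A_j}\frac{k(X_i\mid\theta)}{f(X_i)}\,Q_0({\rm d}\theta),\qquad I_s=\int\alpha^{s-1}b_n(\alpha)\,\pi({\rm d}\alpha).
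$$

Then, as functions of $s$,

$$
{\rm pr}(K_n=s\mid X_{1:n})\propto I_sW_s,\qquad{\rm pr}(K_n=s\mid X_{1:n},\alpha)\propto\alpha^{s-1}W_s. \tag{4}
$$

We call the posterior *consistent* if ${\rm pr}(K_n=t\mid X_{1:n})\to1$ in probability under (3).

The marginal likelihood of $\alpha$ is proportional to $Z_n(\alpha)=b_n(\alpha)\sum_s\alpha^{s-1}W_s$. This function extends continuously to $[0,\infty]$, and the two endpoints correspond to $K_n=1$ and $K_n=n$. Let $\hat\alpha_n$ be any measurable maximizer over $[0,\infty]$. The *empirical Bayes posterior* is ${\rm pr}(\,\cdot\mid X_{1:n},\alpha)$ evaluated at $\alpha=\hat\alpha_n$.

Throughout, $h$ is the Hellinger distance, defined as the $L^2$ distance between square roots of densities, and $RT$ stands for $\int T\,{\rm d}R$.

## 3 Main consistency results

We make one assumption on the prior.

**A.** The prior $\pi$ has a density, and for some $\beta>-1$ the ratio $\pi(\alpha)/\alpha^\beta$ is bounded away from $0$ and $\infty$ near the origin.

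This combines assumptions A1 and A2 of Ascolani et al. (2023) and drops their moment assumption A3. It covers every gamma prior, as well as priors without a mean, such as the half-Cauchy.

### 3.1 A necessary and sufficient condition for parametric kernels

Let $\mathcal R$ be the weak closure of $\{R_\theta:\theta\in\Theta\}$ in the space of probability measures on $\mathbb X$. We impose the following conditions.

**C1.** *Continuity.* For every $\eta>0$ there is a bounded Borel set of $Q_0$-probability at least $1-\eta$ on which $\theta\mapsto R_\theta$ is Hölder continuous in total variation.

**C2.** *Identifiability.* For each $j$, weak convergence $R_\theta\to R_{\theta_j^*}$ implies $\theta\to\theta_j^*$. Moreover, if a probability measure $\Gamma$ on $\mathcal R$ satisfies $\int R\,\Gamma({\rm d}R)=P$, then its support contains either all the $R_{\theta_j^*}$ or infinitely many linearly independent measures.

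**C3.** *Local regularity.* Each $\theta_j^*$ has a convex neighbourhood in $\Theta$, with non-empty interior in $\mathbb R^d$, on which $Q_0$ has a Lebesgue density bounded away from $0$ and $\infty$. In addition, one of the following holds.

- **(a)** For each $j$, $h(R_\theta,R_{\theta_j^*})=O(|\theta-\theta_j^*|)$. There is a bounded vector-valued statistic $T$ such that $\phi(\theta)=R_\theta T$ is continuously differentiable on these neighbourhoods, and the $t(d+1)$ vectors $\phi(\theta_j^*)$, $\partial_l\phi(\theta_j^*)$ are linearly independent.
- **(b)** $\mathbb X=\Theta=\mathbb R$ and $k(x\mid\theta)=g(x-\theta)$, where $g$ is positive and Lipschitz on a compact interval and zero elsewhere. The supports of the $R_{\theta_j^*}$ are disjoint.

The second part of C2 holds whenever the elements of $\mathcal R$ are linearly independent, which is the usual identifiability of finite mixtures (Yakowitz & Spragins, 1968). Infinite mixtures need not be identifiable, so location-scale normal kernels are allowed. Condition C3(a) is a first-order non-degeneracy condition on the $t$-component model, and it allows $\theta_j^*$ to lie on the boundary of $\Theta$. Condition C3(b) is the setting of Theorem 1 of Ascolani et al. (2023), in the form used in their proof. It implies C1 and C2, because translates of $g$ are Lipschitz in total variation, linearly independent, and form a weakly closed set homeomorphic to $\mathbb R$.

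For $y\ge1$ define

$$
r_y(\theta)=R_\theta\{x:k(x\mid\theta)>yf(x)\},\qquad\Lambda(y)=\int\log\min\Big\{y,\frac1{r_y(\theta)}\Big\}\,Q_0({\rm d}\theta).
$$

The function $\Lambda$ is non-decreasing, and $0\le\Lambda(y)\le\log y$. Our criterion is the following.

**H.** *Heavy-tailed log-likelihood ratio.* $\Lambda(y)=o(\log y)$ as $y\to\infty$.

Equivalently, $u^{-1}\log R_\theta[\log\{k(X\mid\theta)/f(X)\}>u]\to0$ in $Q_0$-probability as $u\to\infty$.

**Theorem 1.** *Let the data follow (3), and assume C1–C3.*

1. *If $\pi$ satisfies A, the posterior is consistent if and only if H holds.*
2. *If H holds, the empirical Bayes posterior is consistent. For $t\ge2$ the converse is also true.*
3. *If $\alpha>0$ is held fixed, the posterior is not consistent.*

Part 3 is included for comparison; for many kernels it is due to Miller & Harrison (2014). Under C3(b) we have $r_y(\theta)\ge R_\theta(f=0)>0$ for every $\theta\notin\{\theta_1^*,\dots,\theta_t^*\}$, so H holds. Theorem 1 therefore recovers the general consistency theorem of Ascolani et al. (2023) without their moment assumption, and answers their question on empirical Bayes in that setting.

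The function $\Lambda$ also governs the speed of convergence.

**Proposition 1.** *Assume A and C1–C3. For every $\eta>0$ there is $c>0$ such that, for large $n$ and with probability at least $1-\eta$,*

$$
{\rm pr}(K_n\ne t\mid X_{1:n})\ge c\,\frac{1+\Lambda(n^{1/2})}{\log n}.
$$

*If C1 holds with a set of $Q_0$-probability one, then also ${\rm pr}(K_n\ne t\mid X_{1:n})=O_P[\{1+\Lambda(n^3)\}/\log n]$.*

### 3.2 Consistency in specific models

In Theorems 2–4 the prior satisfies A and $Q_0$ has a continuous positive density on the stated parameter space. The number of components is arbitrary and no separation is assumed. Each positive conclusion in these three theorems holds for the empirical Bayes posterior too.

We begin with mixtures of regressions, as used for instance by De Iorio et al. (2004). Here $X=(Z,Y)$, and the covariate $Z\in\mathbb R^q$ has the same law in all components. This law cancels from the posterior, so it need not be known.

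**Theorem 2.**

1. *Let $Y\mid Z,\theta\sim N(\gamma_0+\gamma^{\rm T}Z,\sigma^2)$, with $\theta=(\gamma_0,\gamma,\sigma)\in\mathbb R^{q+1}\times(0,\infty)$. Suppose that $E|Z|^2<\infty$ and that $Z$ gives probability zero to every affine hyperplane. For every finite mixture (3), the posterior is consistent if and only if*
$$
u^{-2}\log{\rm pr}(|Z|>u)\to0\qquad(u\to\infty). \tag{5}
$$
2. *Let $Y\mid Z,\theta\sim{\rm Poisson}\{\exp(\gamma_0+\gamma^{\rm T}Z)\}$, with $\theta=(\gamma_0,\gamma)\in\mathbb R^{q+1}$, and let $Z$ be a non-degenerate Gaussian vector. The posterior is consistent for every finite mixture (3).*

In the linear model, a single exponential, gamma, Laplace or log-normal covariate is enough for (5). With bounded or Gaussian covariates, consistency fails at every finite mixture.

The next result concerns Gaussian mixtures, including the standard normal data of Miller & Harrison (2013). Let $R_\theta$ be the Student distribution on $\mathbb R^q$ with location $\mu$, positive definite scale matrix $\Sigma$ and $1/\zeta$ degrees of freedom. The parameter is $\theta=(\mu,\Sigma,\zeta)$ with $\zeta\in[0,1]$, and $\zeta=0$ gives $N(\mu,\Sigma)$. For example, $\zeta$ may be uniform under $Q_0$.

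**Theorem 3.** *Let $P$ be any finite mixture of non-degenerate Gaussian distributions on $\mathbb R^q$. With the Student kernel above, the posterior is consistent. With the Gaussian kernel and $\theta=(\mu,\Sigma)$, it is not.*

Thus enlarging a correctly specified kernel family can turn inconsistency into consistency. A spurious Student cluster of appreciable size would produce outliers, and the data contain none.

Finally we consider grouped data $X=(N,Y_1,\dots,Y_N)$. The group size $N\ge1$ has the same law in all components. Given $N$ and $\theta$, the $Y_i$ are independent with law $F_\theta$. Examples are binomial counts with varying numbers of trials, documents of varying length, and repeated measurements. The relevant condition is

$$
m^{-1}\log{\rm pr}(N\ge m)\to0\qquad(m\to\infty). \tag{6}
$$

**Theorem 4.** *Let $\{F_\theta\}$ be a minimal natural exponential family with open natural parameter space $\Theta$, and let $N$ be unbounded with finite mean. For every finite mixture (3), the posterior is consistent if and only if (6) holds.*

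Condition (6) concerns only the tail of $N$, so most groups may consist of a single observation. The positive half of Theorem 4 has a version with no parametric assumption.

**Theorem 5.** *In the grouped model, let $\theta=F$ range over all probability measures on a Polish space, and let $Q_0$ be any non-atomic distribution on them. Assume A and (6), and fix $t\ge1$. Draw $\theta_1^*,\dots,\theta_t^*$ independently from $Q_0$, draw $(p_1,\dots,p_t)$ independently and uniformly from the simplex, and generate the data from (3). Then ${\rm pr}(K_n=t\mid X_{1:n})\to1$ in probability under the resulting joint law.*

This covers the nested Dirichlet process of Rodríguez et al. (2008), with a prior on the outer concentration parameter and fixed inner hyperparameters. Unlike Theorems 1–4, it averages over the truth and makes no claim about an individual $P$.

## 4 Methodology and proof technique

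From now on $n\ge3$ and $\ell=\log n$. The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on $n$ or $\alpha$.

### 4.1 Reduction to prior predictive probabilities

The effect of the prior is described by the next lemma, which is a variant of Proposition 3 of Ascolani et al. (2023).

**Lemma 1.** *Under A, for each fixed $s\ge1$ we have $c\,\ell^{-(s+\beta)}\le I_s\le C\ell^{-(s+\beta)}$ for $n\ge s$. For each fixed $\kappa>0$, $\int\alpha^tn^{-\kappa\alpha}\pi({\rm d}\alpha)\le C\ell^{-(t+1+\beta)}$.*

Each extra cluster therefore costs a factor of order $1/\log n$. The difficulty lies in the $W_s$, which are sums over partitions. We avoid these sums by a change of measure. For every $E\subset\mathbb X^n$,

$$
E_P\{1_E\,\alpha^{s-1}b_n(\alpha)W_s\}\le{\rm pr}(X_{1:n}\in E,\ K_n=s\mid\alpha), \tag{7}
$$

because $\alpha^{s-1}b_n(\alpha)W_s\prod_if(X_i)$ is the density of the data jointly with the event $K_n=s$. It is then enough to find an event that is typical under $P$, but that the model rarely produces when it uses more than $t$ clusters.

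First-moment bounds of this kind are standard. For mixtures they appear in Rousseau & Mengersen (2011), Hairault et al. (2022), Ascolani et al. (2023) and Ascolani (2026). The requirement here is that no logarithmic factor be lost, since the prior supplies only one.

### 4.2 Sets that the data avoid

Put $v_n=n^{-(td+t-1)/2}$ under C3(a), and $v_n=n^{-t-(t-1)/2}$ under C3(b). For a Borel set $S\subset\mathbb X$ let

$$
\lambda_n(S)=\int\log\min\Big\{n,\frac1{R_\theta(S)}\Big\}\,Q_0({\rm d}\theta).
$$

This quantity has a simple interpretation. The prior creates clusters of size $a$ at rate about $\alpha/a$, and such a cluster avoids $S$ with probability $\{1-R_\theta(S)\}^a$. Summing over $a\le n$ and averaging over $\theta$ gives about $\alpha\lambda_n(S)$ clusters that avoid $S$. The next result turns this into a bound for all $s>t$ at once. It includes the clusters obtained by splitting a true component, which is why no second-order identifiability condition is needed.

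**Proposition 2.** *Assume C2 and C3. For every $\eta>0$ there are events $D_n\subset\mathbb X^n$ with $P^n(D_n)\ge1-\eta$, and a constant $C$, such that for every $\alpha>0$ and every $S$ with $\lambda_n(S)\le\ell/2$,*

$$
{\rm pr}(X_{1:n}\in D_n,\ X_i\notin S\text{ for all }i\le n,\ K_n>t\mid\alpha)\le Cv_n\big[\{1+\lambda_n(S)\}\alpha^tn^{-\alpha/4}+n^{-2}\big].
$$

Suitable sets are obtained from level sets of the likelihood ratio.

**Lemma 2.** *Let $\Theta_0$ be a bounded Borel set on which $\theta\mapsto R_\theta$ is Hölder continuous in total variation. For large $n$ there are sets $S_n$ with $P(S_n)\le n^{-2}$ and*

$$
\lambda_n(S_n)\le C\{1+\Lambda(n^3)\}+Q_0(\Theta\setminus\Theta_0)\,\ell.
$$

*Consequently, under C1 and H there are sets with $P(S_n)\le n^{-2}$ and $\lambda_n(S_n)=o(\ell)$.*

Informally, H says that for every $\delta>0$ a typical spurious cluster of $n^\delta$ observations would be noticed. The idea that the tail of the log-likelihood ratio decides whether a sparse component can be detected comes from Ingster (1997), Donoho & Jin (2004) and, for general distributions, Cai & Wu (2014). The last proposition gives the matching bounds.

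**Proposition 3.** *Assume C2 and C3. The ratios $W_t/v_n$, $v_n/W_t$ and $v_n\{1+\Lambda(n^{1/2})\}/W_{t+1}$ are $O_P(1)$, and $\sum_{s<t}W_s=O_P(e^{-cn})$ for some $c>0$.*

## 5 Discussion

Among priors satisfying A, and under C1–C3, consistency does not depend on which prior is chosen. It depends on the relation between the base measure and the truth. Heavy tails of the kernel itself are not the point. For a Cauchy location family, $k(\cdot\mid\theta)/f$ is bounded and H fails. Likewise, H fails for the Student kernel of Theorem 3 as soon as one true component has finite degrees of freedom.

Our results assume that the truth is exactly a finite mixture of kernels, so they do not remove the sensitivity to misspecification studied by Cai et al. (2021). They are pointwise in $P$, apart from Theorem 5. Proposition 1 also shows that the posterior probability of a wrong number of clusters decays slowly, so extra clusters should be expected at realistic sample sizes even when H holds.

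Two questions remain open. Theorem 1 does not determine the behaviour of the empirical Bayes posterior when $t=1$ and H fails. It would also be useful to know for which nonparametric base measures Theorem 5 holds at every truth.

# Supplementary material

We first prove the results of Section 4 and then those of Section 3.

## S.1 Proof of Lemma 1

The derivative of $-\log b_n$ lies between $0$ and $\sum_{i<n}1/i\le2\ell$. Hence

$$
e^{-2(\alpha'-\alpha)\ell}\le b_n(\alpha')/b_n(\alpha)\le1\qquad(0\le\alpha\le\alpha'). \tag{S.1}
$$

Fix $a\ge0$. From $\log(1+x)\ge x-x^2/2$ we get $b_n(\alpha)\le Cn^{-\alpha}$ for $\alpha\le a$. For $\alpha\ge a$,

$$
\alpha^{s-1}b_n(\alpha)\le(s-1)!\prod_{i=s}^{n-1}(1+a/i)^{-1}\le Cn^{-a}. \tag{S.2}
$$

Choose $a>0$ so that $\pi(\alpha)$ is comparable to $\alpha^\beta$ on $(0,a)$. On this interval, the substitution $x=\alpha\ell$ gives the stated orders for both integrals. The contributions of $[a,\infty)$ are $O(n^{-c})$. ∎

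## S.2 Proof of Lemma 2

Write $r=r_{n^3}$. For some $\xi\in(0,1]$ and all large $n$, we can divide $\Theta_0$ into at most $n$ cells of total variation diameter at most $n^{-\xi}$. In each cell choose a point $\theta'$ at which $r$ is at least half its supremum over the cell. Let $S_n$ be the union of the sets $\{k(\cdot\mid\theta')>n^3f\}$. Each has $P$-probability at most $n^{-3}$, so $P(S_n)\le n^{-2}$.

For $\theta\in\Theta_0$ we have $R_\theta(S_n)\ge r(\theta)/2-n^{-\xi}$. If $r(\theta)\ge4n^{-\xi}$, then $R_\theta(S_n)\ge r(\theta)/4$. Otherwise $\min\{n^3,1/r(\theta)\}\ge n^\xi/4$. In both cases

$$
\log\min\{n,1/R_\theta(S_n)\}\le\xi^{-1}\big[\log4+\log\min\{n^3,1/r(\theta)\}\big].
$$

Integration gives the first claim. Under C1 and H, we can therefore make $\limsup\lambda_n(S_n)/\ell$ arbitrarily small, and a diagonal choice gives the second claim. ∎

## S.3 Proof of Proposition 2

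The first lemma constructs $D_n$. It shows that a few large atoms of $G$ must be tuned to the data, at a cost $v_n$, whatever the remaining atoms are. In integrals over $s$ weights with a prescribed sum, ${\rm d}w$ means ${\rm d}w_1\cdots{\rm d}w_{s-1}$, with no integration if $s=1$.

**Lemma S.1.** *Assume C2 and C3. There are $c_0\in(0,1)$ and a finite collection of tuples $U=(U_1,\dots,U_s)$ of disjoint Borel subsets of $\Theta$, each of length $s\ge t$, with the following property. Put $\mathcal G_U=\{G:\min_jG(U_j)>c_0\}$. For every $\eta>0$ there are events $D_n$ with $P^n(D_n)\ge1-\eta$ such that:*

1. *$P_G^n(D_n)\le Ce^{-cn}$ uniformly over $G\notin\bigcup_U\mathcal G_U$, where $c$ does not depend on $\eta$;*
2. *for every $U$, every $\epsilon\in(0,1]$ and every measure $H$ on $\Theta$ of mass $\omega<1$,*
$$
\int\big\{P^n_{\sum_jw_j\delta_{\theta_j}+H}(D_n)\big\}^{1/3}\,{\rm d}w\prod_{j=1}^sQ_0({\rm d}\theta_j)\le C\epsilon^{-td}v_{n,s}.
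$$

*The integral is over $\theta_j\in U_j$, $w_j\ge\epsilon$ and $\sum_jw_j=1-\omega$. Here $v_{n,t}=v_n$, $v_{n,s}=v_nn^{-2}$ for $s>t$, and $C$ does not depend on $\epsilon$ or $H$.*

*Proof.* **The tuple of length $t$.** Take the $U_j$ to be small disjoint convex neighbourhoods of the $\theta_j^*$.

Under C3(a), put $\Psi(w,\theta)=\sum_jw_j\phi(\theta_j)$. Then

$$
\Psi(w,\theta)-\Psi(w',\theta')=\sum_j(w_j-w_j')\phi(\theta_j')+\sum_jM_j\,w_j(\theta_j-\theta_j'),
$$

where $M_j$ is the average of the Jacobian of $\phi$ along the segment from $\theta_j'$ to $\theta_j$. For small $U_j$, the matrix with columns $\phi(\theta_j')$ and $M_j$ is close to a fixed matrix of full column rank. Thus, when $\min_jw_j\ge\epsilon$,

$$
|\Psi(w,\theta)-\Psi(w',\theta')|\ge c\,(|w-w'|+\epsilon|\theta-\theta'|). \tag{S.3}
$$

Under C3(b), let $J_j$ be the support of $R_{\theta_j^*}$, and let $T$ be the vector of indicators of the $J_j$. For small $U_j$ and $\theta\in U_j$,

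$$
R_\theta(J_j)\ge\tfrac12,\qquad R_\theta(J_i)=0\ \ (i\ne j),\qquad R_\theta(f=0)\ge c|\theta-\theta_j^*|. \tag{S.4}
$$

**The other tuples.** A family of probability measures $\Gamma$ on $\mathcal R$ is tight whenever its means $\int R\,\Gamma({\rm d}R)$ are tight. Indeed, suppose that the means give mass at most $\delta4^{-i}$ to the complements of compact sets $L_i$, $i\ge1$. By Markov's inequality, the compact set $\{R:R(L_i^c)\le2^{-i}\text{ for all }i\}$ has $\Gamma$-probability at least $1-\delta$. The mean is weakly continuous in $\Gamma$, so the set $\mathcal K$ of all $\Gamma$ with mean $P$ is compact.

To each $\Gamma\in\mathcal K$ we attach open sets $\mathcal V_j\subset\mathcal R$ of positive $\Gamma$-mass, and a tuple.

- If the support of $\Gamma$ contains every $R_{\theta_j^*}$, we use the tuple above. By C2 there are open sets $\mathcal V_j\ni R_{\theta_j^*}$ with $\{\theta:R_\theta\in\mathcal V_j\}\subset U_j$.
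- Otherwise fix $s>t$ with $n^{-(s-1)/2}\le v_nn^{-2}$ for all $n$. By C2 the support contains linearly independent measures $R^1,\dots,R^s$. Choose a bounded continuous vector statistic $T'$ for which the $R^jT'$ are linearly independent. Choose disjoint open sets $\mathcal V_j\ni R^j$ so small that the matrix $(R_1T',\dots,R_sT')$ has smallest singular value at least $c$ whenever $R_j\in\mathcal V_j$. Put $U_j=\{\theta:R_\theta\in\mathcal V_j\}$.

The sets $\{\Gamma':\Gamma'(\mathcal V_j)>\Gamma(\mathcal V_j)/2\text{ for all }j\}$ form an open cover of $\mathcal K$. Keep a finite subcover, with union $\mathcal O$, and the corresponding tuples. Let $c_0$ be the least of the numbers $\Gamma(\mathcal V_j)/2$ involved.

The means of the measures outside $\mathcal O$ avoid a weak neighbourhood of $P$. Otherwise tightness would give a limit point in $\mathcal K\setminus\mathcal O$. If $G\notin\bigcup_U\mathcal G_U$, its image under $\theta\mapsto R_\theta$ lies outside $\mathcal O$. Hence there is a bounded continuous vector statistic $T_0$ with $|P_GT_0-PT_0|\ge c$ for all such $G$.

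**The events.** Stack $T$, $T_0$ and the finitely many statistics $T'$ into one bounded statistic $T^*$, and let

$$
D_n=\Big\{\Big|n^{-1}\sum_iT^*(X_i)-PT^*\Big|\le Mn^{-1/2},\ f(X_i)>0\text{ for all }i\Big\}.
$$

Chebyshev's inequality gives $P^n(D_n)\ge1-\eta$ for large $M$. For every $G$,

$$
P_G^n(D_n)\le C\exp(-cn|P_GT^*-PT^*|^2). \tag{S.5}
$$

This is Hoeffding's inequality when $|P_GT^*-PT^*|\ge2Mn^{-1/2}$, and otherwise it holds on enlarging $C$. Part 1 follows.

For part 2, note that $H$ only translates $P_GT^*$. There are three cases.

- If $s>t$, fix $\theta$ and integrate the cube root of (S.5) over $w$. The singular value bound gives $Cn^{-(s-1)/2}$.
- If $s=t$ and C3(a) holds, then by (S.3) the set where $|P_GT-PT|\le u$ has measure at most $Cu^{t-1}(u/\epsilon)^{td}$. Integrating the cube root of (S.5) gives $C\epsilon^{-td}v_n$.
- If $s=t$ and C3(b) holds, (S.4) also gives $P_G^n(D_n)\le\exp(-cn\epsilon\sum_j|\theta_j-\theta_j^*|)$. Take the geometric mean of this bound and (S.5). Integration over $w$ gives $Cn^{-(t-1)/2}$, by (S.4), and integration over $\theta$ gives $C(n\epsilon)^{-t}$. ∎

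We use two classical properties of the Dirichlet process. Let $G'\sim{\rm DP}(\alpha,Q_0)$, $V\sim{\rm Gamma}(\alpha,1)$ and $\omega\sim{\rm Beta}(\alpha,1)$ be independent. First, $VG'$ is a gamma process, so for measurable $\rho\ge0$,

$$
E\exp(-VG'\rho)=\exp\Big\{-\alpha\int\log(1+\rho)\,{\rm d}Q_0\Big\}. \tag{S.6}
$$

Second, let $G\sim{\rm DP}(\alpha,Q_0)$, and let $\sum_{\ne}$ run over ordered $s$-tuples $(w_j,\theta_j)_{j\le s}$ of distinct atoms of $G$. For measurable $\Phi\ge0$,

$$
E\sum\nolimits_{\ne}\Phi\Big(w,\theta,G-\sum_jw_j\delta_{\theta_j}\Big)=\alpha^{s-1}E\int_{\sum w_j=1-\omega}\Phi(w,\theta,\omega G')\frac{{\rm d}w}{\prod_jw_j}\prod_jQ_0({\rm d}\theta_j). \tag{S.7}
$$

This is a form of the formula of Watterson (1976). It follows from the fact that stick-breaking lists the atoms in size-biased order (Pitman, 1996). To see this, write $\Pi=\prod_{j<s}(1-w_1-\dots-w_j)$. The first $s$ stick-breaking weights have density $\alpha^s(1-\sum_jw_j)^{\alpha-1}/\Pi$, and the normalized remainder is an independent Dirichlet process. A given tuple of atoms is picked first with probability $\prod_jw_j/\Pi$. Dividing the density by this probability, and putting $\omega=1-\sum_jw_j$, gives (S.7).

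Fix $\bar\alpha\ge1$ with $n^{-\bar\alpha/2}\le v_nn^{-2}$ for all $n$. Let $\Delta$ be the largest number in $\{1,1/2,1/4,\dots\}$ such that the atoms of $G'$ of weight less than $\Delta$ have total mass at most $c_0/2$.

**Lemma S.2.** *Let $\rho(\theta)=R_\theta(S)$ and $\lambda=\lambda_n(S)$. The following bounds hold with constants that do not depend on $S$.*

1. *For fixed $\kappa\in(0,1]$ and all $\alpha>0$, $E\exp(-\kappa nG'\rho)\le C\exp\{-\min(\alpha,\bar\alpha)(\ell-\lambda)\}$.*
2. *For $\alpha\le\bar\alpha$, $E\{\min(n\omega,1)^{1/3}\exp(-n\omega G'\rho/3)\}\le C\alpha(1+\lambda)e^{-\alpha(\ell-\lambda)}$.*
3. *For every $m>0$, $\sup_{\alpha\le\bar\alpha}E\Delta^{-m}<\infty$.*

*Proof.* For $\kappa'\in(0,1]$ we have $1+\kappa'n\rho\ge\kappa'\max(1,n\rho)$, and so

$$
\int\log(1+\kappa'n\rho)\,{\rm d}Q_0\ge\ell-\lambda+\log\kappa'. \tag{S.8}
$$

For part 1, let $a=\max(\alpha,\bar\alpha)$. Since ${\rm pr}(V\le2a)\ge1/2$, (S.6) gives

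$$
Ee^{-\kappa nG'\rho}\le2Ee^{-\kappa nVG'\rho/(2a)}=2\exp\Big\{-\alpha\int\log\Big(1+\frac{\kappa n\rho}{2a}\Big){\rm d}Q_0\Big\}.
$$

The function $\alpha\log(1+x/\alpha)$ increases with $\alpha$, so for $\alpha>\bar\alpha$ the right side is at most its value at $\bar\alpha$. Now apply (S.8).

For part 2, the density of $\omega$ is at most a constant times that of $V$, uniformly in $\alpha\le\bar\alpha$. We may therefore replace $\omega$ by $V$. Restricting the integral below to $u\ge\max(1,1/x)$ shows that

$$
\min(x,1)^{1/3}\le C\int_1^\infty(1-e^{-ux})u^{-4/3}\,{\rm d}u.
$$

Put $\psi(u)=\int\log(1+n\rho/3+un)\,{\rm d}Q_0$. By (S.6),

$$
E\{(1-e^{-unV})e^{-nVG'\rho/3}\}=e^{-\alpha\psi(0)}-e^{-\alpha\psi(u)}\le\alpha\{\psi(u)-\psi(0)\}e^{-\alpha\psi(0)}.
$$

We have $\psi(0)\ge\ell-\lambda-\log3$ and $\psi(u)\le\ell+\log(3u)$ for $u\ge1$. The last display is thus at most $C\alpha\{\lambda+\log(9u)\}e^{-\alpha(\ell-\lambda)}$. Integration against $u^{-4/3}$ proves part 2.

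For part 3, fix an integer $m'$ and let $u\le c_0/(4m')$ be a power of $1/2$. If $\Delta<u$, the atoms of weight less than $u$ carry mass greater than $c_0/2$. Given such a $G'$, the first $m'$ size-biased picks all have weight less than $u$ with probability at least $(c_0/4)^{m'}$. That event forces the first $m'$ stick-breaking proportions, which are independent ${\rm Beta}(1,\alpha)$ variables, to be at most $2u$. Its probability is therefore at most $(2\bar\alpha u)^{m'}$. Hence ${\rm pr}(\Delta<u)\le Cu^{m'}$, and it suffices to take $m'>m$. ∎

*Proof of Proposition 2.* Take $D_n$ from Lemma S.1. Given $G$, no observation falls in $S$ with probability at most $e^{-nG\rho}$. For $\alpha>\bar\alpha$, Lemma S.2(1) bounds the required probability by $Cn^{-\bar\alpha/2}\le Cv_nn^{-2}$. Assume from now on that $\alpha\le\bar\alpha$.

Let $G\in\mathcal G_U$. Select the heaviest atom of $G$ in each $U_j$, and write $G=\sum_{j\le s}w_j\delta_{\theta_j}+\omega G'$, with $G'$ a probability measure. We claim that

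$$
\min_jw_j\ge\epsilon(\omega,G'):=\begin{cases}c_0/2,&\omega\le c_0/2,\\ c_0\Delta/2,&\omega>c_0/2.\end{cases}
$$

Indeed, if $w_j<c_0/2$ then $\omega G'(U_j)>c_0/2$, so both $\omega$ and $G'(U_j)$ exceed $c_0/2$. Thus $G'$ has an atom of weight at least $\Delta$ in $U_j$, and $w_j\ge\omega\Delta$ because $w_j$ is the heaviest.

Bound the term for the selected tuple by the sum over all tuples with $\theta_j\in U_j$ and $w_j\ge\epsilon(\omega,G')$. Then apply (S.7) and Lemma S.1(2). For every $\chi=\chi(\omega,G')\ge0$ we obtain

$$
E\big[1_{\mathcal G_U}(G)\{P_G^n(D_n)\}^{1/3}\chi\big]\le Cv_{n,s}\,\alpha^{s-1}E(\epsilon^{-m}\chi),\qquad m=s+td. \tag{S.9}
$$

On the right side, $\omega\sim{\rm Beta}(\alpha,1)$ and $G'\sim{\rm DP}(\alpha,Q_0)$ are independent.

Take first $\chi=1$. By Lemma S.2(3) and Lemma S.1(1), the tuples with $s>t$ and the measures outside $\bigcup_U\mathcal G_U$ contribute at most $Cv_nn^{-2}$ to the required probability. We also record that

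$$
{\rm pr}(X_{1:n}\in D_n\mid\alpha)\le Cv_n\alpha^{t-1}+Ce^{-cn}\qquad(\alpha\le\bar\alpha). \tag{S.10}
$$

It remains to treat the tuple of length $t$. Given $G$, the event in the proposition implies each of the following:

- $X_{1:n}\in D_n$, which has probability $P_G^n(D_n)$;
- some latent parameter is drawn from $\omega G'$, which has probability at most $\min(n\omega,1)$;
- no observation falls in $S$, which has probability at most $e^{-n\omega G'\rho}$.

Its probability is at most the geometric mean of these three bounds. We therefore use (S.9) with $\chi=\min(n\omega,1)^{1/3}e^{-n\omega G'\rho/3}$. Since ${\rm pr}(\omega>c_0/2)\le C\alpha$, Lemma S.2 and the Cauchy–Schwarz inequality give

$$
E(\epsilon^{-m}\chi)\le CE\chi+C\alpha E\big(\Delta^{-m}e^{-c_0nG'\rho/6}\big)\le C\alpha(1+\lambda)e^{-\alpha(\ell-\lambda)/2}.
$$

As $\lambda\le\ell/2$, the last exponential is at most $n^{-\alpha/4}$. ∎

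## S.4 Proof of Proposition 3

**Upper bounds.** Apply (7) and (S.10) with $\alpha=1/\ell$, for which $b_n(\alpha)\ge e^{-2}$ by (S.1). This gives $E_P(1_{D_n}W_t)\le Cv_n$. Since $\eta$ is arbitrary, $W_t=O_P(v_n)$.

If $G\in\mathcal G_U$ and $K_n<t$, some $U_j$ contains no latent parameter. This has conditional probability at most $C(1-c_0)^n$. Together with Lemma S.1(1), we get ${\rm pr}(X_{1:n}\in D_n,K_n<t\mid\alpha=1)\le Ce^{-cn}$. Since $b_n(1)=1/n$, (7) gives the bound on $\sum_{s<t}W_s$.

**A representation.** For weights $w$ on the simplex, let

$$
L_s(w,\theta)=\sum_z\prod_{i=1}^n\frac{w_{z_i}k(X_i\mid\theta_{z_i})}{f(X_i)},
$$

where $z$ runs over the surjections from $\{1,\dots,n\}$ to $\{1,\dots,s\}$. Dirichlet's integral gives

$$
W_s=\frac1{s!}\int L_s(w,\theta)\frac{{\rm d}w}{\prod_jw_j}\prod_jQ_0({\rm d}\theta_j). \tag{S.11}
$$

Let $P_{w,\theta}=\sum_jw_jR_{\theta_j}$. The function $L_s\prod_if(X_i)$ is the density of $P^n_{w,\theta}$ with the non-surjective allocations removed. The total variation distance between $P^n_{w,\theta}$ and $P^n$ is at most $n^{1/2}h(P_{w,\theta},P)$. Hence

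$$
E_P(1-L_s)_+\le n^{1/2}h(P_{w,\theta},P)+\sum_j(1-w_j)^n. \tag{S.12}
$$

This holds for arbitrary component densities. If the right side is at most $\delta$ on a set of parameters, then by the inequalities of Jensen and Markov, any fixed average of $L_s$ over that set is at least $1/2$ with probability at least $1-2\delta$.

**Lower bound on $W_t$.** Fix $\eta>0$. Let $B_n$ be the set where $|w-p|\le\kappa n^{-1/2}$ and $|\theta_j-\theta_j^*|\le\kappa n^{-1/2}$ for all $j$. Under C3(b), replace the second radius by $\kappa/n$, and note that $h^2(R_\theta,R_{\theta'})\le C|\theta-\theta'|$. For small $\kappa$, C3 gives $n^{1/2}h(P_{w,\theta},P)\le\eta$ on $B_n$, and $B_n$ has mass at least $cv_n$ under the measure in (S.11). For large $n$ the right side of (S.12) is at most $2\eta$ on $B_n$. So $W_t\ge cv_n$ with probability at least $1-4\eta$.

**Lower bound on $W_{t+1}$.** Put $y=n^{1/2}$ and $\Theta_n=\{\vartheta:r_y(\vartheta)\le1/2\}$. Since $P\{k(\cdot\mid\vartheta)>yf\}\le1/y$,

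$$
r_y(\vartheta)\le\|R_\vartheta-R_{\theta_1^*}\|_{\rm TV}+(p_1y)^{-1}.
$$

Hence $Q_0(\Theta_n)\ge c$ for large $n$.

In (S.11) with $s=t+1$, write the weights as $((1-u)w,u)$ and the last parameter as $\vartheta$. The measure on the weights becomes $\{u(1-u)\}^{-1}{\rm d}u\,{\rm d}w/\prod_jw_j$. Choose $M$ with $e^{-M/2}\le\eta$, write $r=r_y(\vartheta)$, and restrict the integral to

$$
(w,\theta)\in B_n,\qquad\vartheta\in\Theta_n,\qquad M\le nu\le eM\min(n^{1/8},1/r).
$$

This region has mass at least

$$
cv_n\int_{\Theta_n}\{1+\log\min(n^{1/8},1/r)\}\,{\rm d}Q_0\ge cv_n\Big[Q_0(\Theta_n)+\tfrac14\{\Lambda(y)-\log2\}_+\Big]\ge cv_n\{1+\Lambda(y)\}.
$$

Let $\tilde k=k(\cdot\mid\vartheta)1\{k(\cdot\mid\vartheta)\le yf\}/(1-r)$, which is a density bounded by $2yf$. Let $u'=u(1-r)/(1-ur)$, which lies in $[u/2,u]$. Define $\tilde L$ like $L_{t+1}$, but with last density $\tilde k$ and weights $((1-u')w,u')$. Comparing the sums term by term gives, for large $n$,

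$$
L_{t+1}\ge(1-ur)^n\tilde L\ge e^{-2eM}\tilde L.
$$

By convexity of $h^2$, and because $h^2$ is bounded by the chi-squared divergence, the Hellinger distance from the modified mixture to $P$ is at most

$$
h(P_{w,\theta},P)+u(2y)^{1/2}\le\{\eta+O(n^{-1/8})\}\,n^{-1/2}.
$$

So (S.12) gives $E_P(1-\tilde L)_+\le3\eta$ throughout the region, for large $n$. Therefore $W_{t+1}\ge cv_n\{1+\Lambda(y)\}$ with probability at least $1-6\eta$. ∎

## S.5 Proofs of Theorem 1 and Proposition 1

**Necessity and the lower bound.** By (4), Lemma 1 and Proposition 3, for large $n$ and with probability at least $1-\eta$,

$$
\frac{{\rm pr}(K_n=t+1\mid X_{1:n})}{{\rm pr}(K_n=t\mid X_{1:n})}=\frac{I_{t+1}W_{t+1}}{I_tW_t}\ge c\,\frac{1+\Lambda(n^{1/2})}\ell. \tag{S.13}
$$

The right side is bounded, so the lower bound in Proposition 1 follows. Consistency then forces $\Lambda(n^{1/2})=o(\log n)$, which implies H because $\Lambda$ is monotone. For fixed $\alpha$ the corresponding ratio is $\alpha W_{t+1}/W_t$, which is bounded away from zero in probability. This proves part 3 of Theorem 1.

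**Sufficiency and the upper bound.** Suppose that $P(S_n)\le n^{-2}$ and $\lambda_n=\lambda_n(S_n)\le\ell/2$. Let $E_n$ be the event that $D_n$ occurs and no observation falls in $S_n$. Then $P^n(E_n)\ge1-\eta-1/n$. By (7), Proposition 2 and Lemma 1,

$$
E_P\Big(1_{E_n}\sum_{s>t}I_sW_s\Big)\le Cv_n(1+\lambda_n)\,\ell^{-(t+1+\beta)}.
$$

By Lemma 1 and Proposition 3, $I_tW_t$ has exact order $v_n\ell^{-(t+\beta)}$ in probability, and $\sum_{s<t}I_sW_s$ is exponentially small. Hence

$$
{\rm pr}(K_n\ne t\mid X_{1:n})=O_P\{(1+\lambda_n)/\ell\}.
$$

Under H, Lemma 2 provides sets with $\lambda_n=o(\ell)$, which completes part 1 of Theorem 1.

If C1 holds with a set of probability one, Lemma 2 gives $\lambda_n\le C\{1+\Lambda(n^3)\}$. For those $n$ at which this bound is at most $\ell/2$, the last display gives the upper bound in Proposition 1. For the other $n$ that upper bound is trivial.

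**Empirical Bayes.** Let $Z_n^<$ and $Z_n^>$ be the parts of $Z_n$ with $s<t$ and $s>t$. By (S.1),

$$
Z_n(\hat\alpha_n)\ge Z_n(1/\ell)\ge e^{-2}\ell^{1-t}W_t. \tag{S.14}
$$

By (S.2) with $a=0$ and Proposition 3, $\sup_\alpha Z_n^<(\alpha)$ is exponentially small. To prove consistency under H, it therefore suffices to show that $\sup_\alpha Z_n^>(\alpha)=o_P(v_n\ell^{1-t})$. Take $E_n$ as above, with $\lambda_n=o(\ell)$.

For $(i-1)/\ell\le\alpha\le i/\ell$, (S.1) gives $Z_n^>(\alpha)\le e^2Z_n^>(i/\ell)$. So (7) and Proposition 2 yield

$$
E_P\Big\{1_{E_n}\sup_{\alpha\le12}Z_n^>(\alpha)\Big\}\le Cv_n\sum_{1\le i\le12\ell+1}\big\{(1+\lambda_n)(i/\ell)^te^{-i/4}+n^{-2}\big\}=o(v_n\ell^{1-t}).
$$

For $\alpha\ge12$ the bound in Proposition 2 is at most $Cv_nn^{-2}$. Taking the supremum separately for each $s$ gives

$$
E_P\Big\{1_{E_n}\sup_{\alpha\ge12}Z_n^>(\alpha)\Big\}\le\sum_{s=t+1}^n\sup_{\alpha\ge12}\alpha^{s-1}b_n(\alpha)\,E_P(1_{E_n}W_s)\le Cv_n/n.
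$$

This proves consistency.

Conversely, let $t\ge2$ and $\kappa=e^{-2}/2$. For $\alpha\le\kappa/\ell$,

$$
Z_n(\alpha)\le\sum_{s<t}W_s+\kappa\sum_{s\ge t}\ell^{1-s}W_s\le\sum_{s<t}W_s+\tfrac12Z_n(1/\ell).
$$

By (S.14) and Proposition 3, the right side is smaller than $Z_n(1/\ell)$ with probability tending to one. On that event $\hat\alpha_n>\kappa/\ell$. If $\hat\alpha_n=\infty$, the posterior is concentrated at $K_n=n$. Otherwise the odds of $t+1$ against $t$ equal $\hat\alpha_nW_{t+1}/W_t$ and obey the lower bound in (S.13). As before, consistency implies H. ∎

## S.6 Proof of Theorem 2

In this section and the next two we verify the hypotheses of Theorem 1. Three elementary facts are used.

**(F1)** If $\sum_jq_j\exp(u_j)=0$ on a Euclidean space, where the $q_j$ and $u_j$ are complex polynomials and the differences $u_i-u_j$ are non-constant for $i\ne j$, then every $q_j$ vanishes. Applied to characteristic functions, this shows that distinct Gaussian laws, possibly degenerate, are linearly independent. Similarly, if $\sum_jq_j(i)\mu_j^i=0$ for all integers $i\ge1$, with distinct $\mu_j>0$, then every $q_j$ vanishes.

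**(F2)** Suppose that $\mathbb X$ is an increasing union of sets of finite dominating measure. Suppose that on each of them $k$ and $\partial_\theta k$ are bounded and continuous in $\theta$, for $\theta$ near the $\theta_j^*$. If the functions $k(\cdot\mid\theta_j^*)$ and $\partial_lk(\cdot\mid\theta_j^*)$ are linearly independent, then a statistic as in C3(a) exists. Indeed, they remain independent on one of these sets. Let $T$ be the vector of their restrictions to that set. The vectors in C3(a) are then the columns of a non-singular Gram matrix.

**(F3)** If $k$ and $k_j$ are densities and $f=\sum_jp_jk_j$, then $\int_{k\le yf}k\le y^{1/2}\sum_j\int(kk_j)^{1/2}$.

**Linear regression: regularity.** The dominating measure is the law of $Z$ times Lebesgue measure. Since $E|Z|^2<\infty$, the map $\theta\mapsto R_\theta$ is Lipschitz in Hellinger distance on compact subsets of $\Theta$. This gives C1 and the first part of C3(a).

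Write $Y=\gamma_0+\gamma^{\rm T}Z+\sigma\varepsilon$, with $\varepsilon$ standard normal, and allow $\sigma=0$. The extended family is weakly continuous in $\theta$. If $|\theta|\to\infty$, then along a subsequence $Y/|\theta|$ converges to an almost surely non-zero variable, so the laws are not tight. Hence $\mathcal R$ is the extended family. For finitely many distinct parameters, the pairs $(\gamma_0+\gamma^{\rm T}z,\sigma)$ are distinct for almost every $z$. By (F1) the corresponding laws are linearly independent. In particular the parametrization is injective, and C2 follows.

A linear combination of the functions in (F2) has the form

$$
\sum_jk(\cdot\mid\theta_j^*)\{c_j+l_j(z)\varepsilon_j+c_j'(\varepsilon_j^2-1)\},
$$

where $l_j$ is affine and $\varepsilon_j$ is the standardized residual in component $j$. If it vanishes, (F1) gives $c_j=c_j'=l_j(z)=0$ for almost every $z$, and so $l_j=0$. Thus C3(a) holds.

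**Linear regression: the criterion.** Assume (5). Fix $\eta>0$ and a compact $\Theta_0\subset\Theta$ of mass at least $1-\eta$, and put $u=(\log y)^{1/2}$. There is $L_0$ such that, for large $y$ and $\theta\in\Theta_0$, we have $k(X\mid\theta)>yf(X)$ whenever $|\varepsilon|\le1$ and

$$
\min_j|\gamma_0-\gamma_{0j}^*+(\gamma-\gamma_j^*)^{\rm T}Z|\ge L_0u. \tag{S.15}
$$

For a fixed value of $Z$ with $|Z|>Lu$, the parameters that violate (S.15) lie in $t$ slabs of width at most $2L_0/L$. For large $L$, their intersection with $\Theta_0$ has mass at most $\eta$. By Fubini's theorem and Markov's inequality, (S.15) holds with conditional probability at least $1/2$ given $|Z|>Lu$, for all $\theta\in\Theta_0$ outside a set of mass at most $2\eta$. For these $\theta$,

$$
r_y(\theta)\ge{\rm pr}(|Z|>Lu)/4=y^{-o(1)}.
$$

Hence $\Lambda(y)\le\{3\eta+o(1)\}\log y$, and H holds.

If (5) fails, then ${\rm pr}(|Z|>u)\le e^{-cu^2}$ along a sequence $u\to\infty$. On a compact neighbourhood of $\theta_1^*$, the bound $f\ge p_1k(\cdot\mid\theta_1^*)$ gives

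$$
\log\{k(X\mid\theta)/f(X)\}\le C_1(1+\varepsilon^2+|Z|^2).
$$

With $\log y=3C_1u^2$ we get $r_y(\theta)\le{\rm pr}(|\varepsilon|>u)+{\rm pr}(|Z|>u)\le2y^{-c}$ on that neighbourhood. So H fails.

**Poisson regression: regularity.** Poisson laws with means $\mu$ and $\mu'$ have Hellinger affinity $\exp\{-(\sqrt\mu-\sqrt{\mu'})^2/2\}$. Since $Z$ has all exponential moments, $\theta\mapsto R_\theta$ is locally Lipschitz in Hellinger distance.

Suppose that $|\theta|\to\infty$ along a sequence for which the laws are tight. Because $Z$ has full support, $\theta/|\theta|\to(-1,0)$; otherwise the mean would diverge with positive probability along a subsequence. So $\mathcal R$ consists of the $R_\theta$ and the law with $Y=0$. Distinct parameters give distinct means for almost every $z$. Conditions C2 and C3(a) now follow from the second part of (F1) and from (F2), as in the linear case.

**Poisson regression: the criterion.** For $Q_0$-almost every $\theta$ there is a unit vector $z_0$ with $\gamma^{\rm T}z_0>0$ and $(\gamma-\gamma_j^*)^{\rm T}z_0\ne0$ for all $j$. Let $z$ lie in the unit ball centred at $(L\log\log y)z_0$. For large $L$ and $y$, the mean $\mu$ under $\theta$ is at least $(\log y)^2$, and its ratio to each true mean lies outside $(1/4,4)$. By (F3), the conditional $R_\theta$-probability that $k\le yf$ is at most $ty^{1/2}e^{-\mu/8}\le1/2$. The ball has probability at least $\exp\{-C(\log\log y)^2\}$. Hence $r_y(\theta)=y^{-o(1)}$, and H follows by bounded convergence. ∎

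## S.7 Proof of Theorem 3

**Conditions C1 and C3.** Put $D=(x-\mu)^{\rm T}\Sigma^{-1}(x-\mu)$. Then

$$
\log k(x\mid\theta)=a(\zeta)-\frac12\log|\Sigma|-\frac{1+q\zeta}2\int_0^D\frac{{\rm d}u}{1+\zeta u},
$$

where $a(\zeta)$ is the logarithm of the normalizing constant. By Stirling's series, $a$ is smooth on $[0,1]$ and $a'(0)=q(q-2)/4$. So $\log k$ is twice continuously differentiable in $\theta$ up to the boundary $\zeta=0$. Its derivatives are bounded by polynomials in $x$, locally uniformly in $\theta$.

At $\zeta=0$ the scores for $\mu$ and $\Sigma$ are the Gaussian ones, and the score for $\zeta$ is $\{D^2-2qD+q(q-2)\}/4$. All have mean zero under $N(\mu,\Sigma)$. By Taylor's theorem, the Kullback–Leibler divergence $\int\log\{k(\cdot\mid\theta_j^*)/k(\cdot\mid\theta)\}\,{\rm d}R_{\theta_j^*}$ is $O(|\theta-\theta_j^*|^2)$, and it bounds $h^2(R_\theta,R_{\theta_j^*})$.

For each $j$, the constant $1$ and the scores are linearly independent polynomials, of degrees $0$, $1$, $2$ and $4$. By (F1) and (F2), C3(a) holds. On compact convex sets where $\zeta>0$, $\int|\partial_\theta k|$ is bounded. The kernel is thus Lipschitz in total variation there, which gives C1.

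**Condition C2.** The law $R_\theta$ is that of $\mu+\Sigma^{1/2}\varepsilon_\zeta$, where $\varepsilon_\zeta$ has a density and its law is continuous in $\zeta\in[0,1]$. As in Section S.6, tightness forces $(\mu,\Sigma)$ to stay bounded. So $\mathcal R$ is obtained by allowing $\Sigma$ to be positive semidefinite. A member with $\zeta>0$ and $\Sigma\ne0$ has an infinite moment. In particular, $\theta_j^*$ is the only extended parameter that gives $R_{\theta_j^*}$, which proves the first part of C2.

Let $\Gamma$ have mean $P$. All moments of $P$ are finite, so $\Gamma$ is carried by the closed set of possibly degenerate Gaussian laws. These are linearly independent by (F1). Hence either the support of $\Gamma$ is an infinite linearly independent set, or $\Gamma$ is the true mixing measure.

**The criterion.** We have $f(x)\le Ce^{-c|x|^2}$. For fixed $\theta$ with $\zeta>0$, $k(x\mid\theta)\ge c_\theta(1+|x|)^{-q-1/\zeta}$. So for some $L$ and all large $y$, $k>yf$ on $\{|x|>L(\log y)^{1/2}\}$. This gives $r_y(\theta)\ge c_\theta'(\log y)^{-1/(2\zeta)}$. Since $Q_0(\zeta=0)=0$, H holds.

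For the Gaussian kernel, C1–C3 follow in the same way with $\zeta$ omitted. Near $\theta_1^*$ we have $\log(k/f)\le C(1+|\varepsilon_0|^2)$ under $R_\theta$, with $\varepsilon_0$ standard normal. So $r_y(\theta)\le Cy^{-c}$ on a set of positive mass, and H fails. ∎

## S.8 Proof of Theorem 4

**Regularity.** On compact sets, $h^2(R_\theta,R_{\theta'})\le E(N)\,h^2(F_\theta,F_{\theta'})\le C|\theta-\theta'|^2$. This gives C1 and the first part of C3(a).

Every element of $\mathcal R$ is the law of a group sampled from some distribution $F$. If $\Gamma$ has mean $P$, then $\int F^{\otimes m}\,{\rm d}\Gamma=\sum_jp_jF_{\theta_j^*}^{\otimes m}$ for arbitrarily large $m$, and hence for all $m$. By uniqueness in de Finetti's theorem, $\Gamma$ is the true mixing measure.

For the first part of C2, suppose that $|\theta-\theta_j^*|\ge\delta$ along a sequence, and that the direction of $\theta-\theta_j^*$ converges. By minimality there are two support points with different projections on the limiting direction. Take small balls $B$ and $B'$ around them that are continuity sets of $F_{\theta_j^*}$, with $B$ around the point of larger projection. Eventually

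$$
F_\theta(B)/F_\theta(B')\ge e^{c\delta}F_{\theta_j^*}(B)/F_{\theta_j^*}(B'),
$$

which rules out weak convergence to $F_{\theta_j^*}$. So C2 holds.

By minimality, the signed measures $\partial_lF_\theta$, $l\le d$, are linearly independent at each $\theta$. So there is a bounded vector function $\psi$ such that $u(\theta)=F_\theta\psi$ takes distinct values $u_j$ at the $\theta_j^*$ and has injective derivative at each of them. Let $T$ be zero when $N<2t-1$. Otherwise let it consist of $1$ and the tensor products $\psi(Y_1)\otimes\dots\otimes\psi(Y_i)$, $i\le2t-1$. Up to a positive factor, the entries of $\phi(\theta)$ are all the monomials of degree at most $2t-1$ in $u(\theta)$.

An affine function times $\prod_{i\ne j}|u-u_i|^2$ has zero value and gradient at each $u_i$ with $i\ne j$, while its value and gradient at $u_j$ are arbitrary. This proves the linear independence in C3(a). The role of the group size $2t-1$ is familiar from Vandermeulen & Scott (2019) and Wei & Nguyen (2022).

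**The criterion.** For $\theta$ different from every $\theta_j^*$, the Hellinger affinities between $F_\theta$ and the $F_{\theta_j^*}$ are at most some $a<1$. By (F3), $R_\theta(k\le yf\mid N)\le ty^{1/2}a^N$. So $r_y(\theta)\ge{\rm pr}(N\ge L\log y)/2$ for some $L=L(\theta)$ and large $y$. Thus (6) implies H.

Conversely, near $\theta_1^*$ we have $\int({\rm d}F_\theta/{\rm d}F_{\theta_1^*})\,{\rm d}F_\theta\le e$. Markov's inequality gives $R_\theta(k>yf\mid N)\le e^N/(p_1y)$. With $y=e^{2m}$,

$$
r_y(\theta)\le{\rm pr}(N\ge m)+e^{-m}/p_1.
$$

If (6) fails, the right side is at most $Cy^{-c}$ along a sequence, and H fails. ∎

## S.9 Proof of Theorem 5

Let $\mathbb M$ denote the joint law in the statement. Under $\mathbb M$, the true partition has $t$ blocks with probability tending to one. It equals a given $A\in\tau_t(n)$ with probability

$$
t!\,(t-1)!\,\frac{\prod_ja_j!}{(n+t-1)!}\le C\,\frac{\prod_j(a_j-1)!}{(n-1)!}=C\,\frac{{\rm pr}(A)}{I_t}.
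$$

Given the partition, the data have the same law under $\mathbb M$ and under (1). By Lemma 1, for any events $E_n$ determined by the data,

$$
E_{\mathbb M}\,{\rm pr}(K_n\ne t\mid X_{1:n})\le o(1)+\mathbb M(E_n^c)+C\ell^{t+\beta}\,{\rm pr}(E_n,K_n\ne t). \tag{S.16}
$$

**The events.** Let $\psi_1,\psi_2,\dots$ be measurable $[0,1]$-valued functions that separate probability measures, and put ${\rm dist}(F,F')=\sup_i2^{-i}|F\psi_i-F'\psi_i|$. By (6) we can choose $m_n$ with $m_n/\ell\to\infty$ and ${\rm pr}(N\ge m_n)=n^{-o(1)}$. Call a group *large* if $N\ge m_n$, let $n'$ be the number of large groups, and put $\delta_n=(\ell/m_n)^{1/2}$. By Hoeffding's inequality, outside an event of probability $O(n^{-7})$ the empirical distribution of every large group is within $\delta_n$ of the distribution that generated it. This holds under both $\mathbb M$ and (1).

Let $E_n$ be the event that the following two conditions hold.

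- $n'\ge n\,{\rm pr}(N\ge m_n)/2$.
- The large groups can be divided into $t$ classes, each of size at least $\kappa n'$, so that two empirical distributions are within $2\delta_n$ exactly when they belong to the same class.

The true components are almost surely distinct, so $\limsup\mathbb M(E_n^c)$ is arbitrarily small when $\kappa$ is small. By (S.16), it remains to prove that ${\rm pr}(E_n,K_n\ne t)=o(\ell^{-t-\beta})$ for fixed $\kappa$.

Work under (1), conditionally on group sizes that satisfy the first condition. Then $\log(n/n')=o(\ell)$, uniformly in these sizes. Call a division of the large groups into $t$ classes of size at least $\kappa n'$ *valid* if no cluster meets two classes and the latent distributions in each class are within $4\delta_n$ of one another. Apart from the exceptional event above, $E_n$ implies that a valid division exists. Put

$$
q_n=\sup_FQ_0\{F':{\rm dist}(F,F')\le4\delta_n\}.
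$$

Since $Q_0$ is non-atomic, $q_n^2\le(Q_0\otimes Q_0)({\rm dist}\le8\delta_n)\to0$.

**The range $\alpha\le1$.** Fix a division with class sizes $n_1,\dots,n_t$, and put $\varpi=\prod_j(n_j-1)!/(n'-1)!$. If a class consists of $s$ clusters, their latent distributions are within $4\delta_n$ of one another with probability at most $q_n^{s-1}$. Because (2) sums to one,

$$
\sum_s\sum_{A\in\tau_s(n_j)}(\alpha q_n)^{s-1}\prod_i(a_i-1)!=\frac{(n_j-1)!}{b_{n_j}(\alpha q_n)}\le(n_j-1)!\,e^{2\alpha q_n\ell}.
$$

So the division is valid with probability at most $\varpi\alpha^{t-1}b_{n'}(\alpha)e^{2t\alpha q_n\ell}$.

It is valid with $K_n=t$ exactly when each class is a single cluster and the other groups open no new cluster. This has probability $\varpi\alpha^{t-1}b_n(\alpha)$. The sum of $\varpi$ over all divisions is $(t!)^{-1}\sum n'/\prod_jn_j\le\kappa^{-t}$, where the last sum is over the admissible size vectors. Also $b_n(\alpha)/b_{n'}(\alpha)\ge\exp[-\alpha\{1+\log(n/n')\}]$ and $b_{n'}(\alpha)\le C(n')^{-\alpha}$.

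Hence, for large $n$, a valid division exists together with $K_n\ne t$ with probability at most

$$
\kappa^{-t}\alpha^{t-1}\{b_{n'}(\alpha)e^{2t\alpha q_n\ell}-b_n(\alpha)\}\le C\alpha^tn^{-\alpha/2}\{2tq_n\ell+1+\log(n/n')\}.
$$

The last factor is $o(\ell)$. By Lemma 1, the integral against $\pi$ is $o(\ell^{-t-\beta})$.

**The range $\alpha>1$.** Let $K'$ be the number of clusters among the large groups. A valid division requires $K'\ge t$. It also requires $t$ clusters such that the latent distribution of each of the other $K'-t$ lies within $4\delta_n$ of one of theirs. Given the partition, this has probability at most $2^{K'}(tq_n)^{K'-t}$, which is at most $4^t2^{-K'}$ once $tq_n\le1/4$. Finally,

$$
E(2^{-K'}\mid\alpha)=\prod_{i=0}^{n'-1}\Big\{1-\frac\alpha{2(\alpha+i)}\Big\}\le(n')^{-1/2}=o(\ell^{-t-\beta}).
$$

This completes the proof. ∎
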